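# At a small fixed noise rate, polynomial entropy production is P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given enough noiseless reversible gates, any Boolean function can be computed without producing entropy. We show that this fails once the gates are noisy. We consider classical circuits of arbitrary size and depth, built from arbitrary stochastic gates of bounded arity. Each gate consumes its incoming wires and, independently with probability $\epsilon$, fails and randomizes every outgoing wire. Input bits may be read without noise. The Landauer loss $\Lambda$ of such a circuit is the entropy production that remains when each gate is operated optimally on its own. We prove that a circuit with $n$ inputs, $m$ outputs and loss $\Lambda$ on some input distribution can be simulated on that distribution, to constant accuracy, by a randomized Boolean circuit of size $n^{O(1)}((\Lambda+m+1)/\epsilon)^{O(1/\epsilon)}$. Hence, for every fixed positive $\epsilon$ below a threshold, the languages computable with polynomial Landauer loss on every input distribution are exactly those in $\mathsf{P/poly}$. The exponent has the right order: for small fixed $\epsilon$, the minimal loss of almost every Boolean function is $e^{\Theta(\epsilon n)}$.

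## I. Introduction

Circuit complexity measures a computation by the number of gates it needs. Stochastic thermodynamics measures it by its entropy production (EP). Wolpert and Kolchinsky [1] showed that coupling each gate only to its own wires forces a minimal EP, which they called the *Landauer loss*. They asked how such costs scale along circuit families, and which complexity classes they define in analogy with $\mathsf{P/poly}$. They also singled out noisy circuits as a subject for further study.

For noiseless gates with several outputs, the question about complexity classes has a degenerate answer. Bennett's method [2] computes $x\mapsto(x,f(x))$ for any $f$ with zero loss, using exponentially many gates if necessary. It is natural to expect that noise restores a cost per gate, since errors must be erased. There are two obstacles to making this precise.

I) Noise need not produce entropy. A gate that randomizes a bit can absorb exactly the heat that is later released in erasing it. A circuit can therefore contain any number of noisy gates at no cost, and we will see that those gates can do useful work.

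II) A finite amount of EP can be spread over an unlimited number of gates. Each of them creates only a faint correlation, but faint resources can be collected and concentrated, as in algorithmic cooling. So these gates cannot simply be ignored.

We show that the two effects together yield at most a polynomial advantage.

### A. Contributions

All results concern the model of Sec. III: classical gates of bounded arity, each of which fails independently with probability $\epsilon$ and then randomizes its outgoing wires.

**1)** We convert any such circuit into an approximately equivalent Boolean circuit. For fixed $\epsilon$, its size is polynomial in the Landauer loss and in the numbers of inputs and outputs. Nothing is assumed about the size, depth or layout of the original circuit (Theorem 1).

**2)** For small fixed $\epsilon$, we deduce that minimal Landauer loss and circuit size are polynomially related, up to factors polynomial in $n$. The thermodynamic analogue of $\mathsf{P/poly}$ is therefore $\mathsf{P/poly}$ itself (Theorem 2).

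**3)** We show that the relation cannot be made linear. For small fixed $\epsilon$, almost every function has minimal loss $e^{\Theta(\epsilon n)}$, although it needs about $2^n/n$ gates (Theorem 3).

**4)** For noise rates below threshold that depend on $n$, we determine exactly when polynomial loss gives $\mathsf{P/poly}$, and exactly when it gives all languages (Corollary 4).

### B. Roadmap

Sec. II fixes notation and Sec. III defines noisy circuits. Sec. IV states and explains the results. Sec. V discusses earlier work and Sec. VI lists open problems. The proofs are in the appendices.

## II. Background

### A. Information theory and circuit theory

We write $S$, $I$ and $D(\cdot\Vert\cdot)$ for entropy, mutual information and KL divergence, all in nats. We use the chain rules, the data-processing inequality and the joint convexity of $D$. We also use Pinsker's inequality $\Vert P-P'\Vert_1^2\le 2D(P\Vert P')$ and the Donsker–Varadhan inequality
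$$D(P\Vert P')\ge \mathbb E_PF-\ln\mathbb E_{P'}e^{F}.$$

We write $\mathrm{size}(f)$ for the least number of noiseless two-input Boolean gates that compute $f$. The class $\mathsf{P/poly}$ consists of the languages whose length-$n$ slices $f_n$ have size polynomial in $n$.

### B. Stochastic thermodynamics

The EP of a process is its entropy flow (EF) to the reservoirs, minus the drop in the entropy of the system. A *solitary process* [1] evolves one subsystem while it is decoupled from the rest, which is held fixed. Its EF is at least the drop in the marginal entropy of that subsystem. This inequality is the only physical input that we use.

## III. Noisy circuits

A **circuit of arity $k$** is a finite directed acyclic graph without parallel edges, whose nodes are gates and whose edges are wires. It also has $m\ge1$ output wires, which leave a gate and enter none. Each wire has at most $k$ states. Several bits passing between the same two gates count as one wire.

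The input $X\in\{0,1\}^n$ is drawn from a distribution $p$ and held in a read-only register. Gate $g$ has at most $k$ incoming wires and at most $k$ outgoing wires, and it may read a set $r(g)$ of at most $k$ input bits. It samples its outgoing wires from an arbitrary conditional distribution $K_g(\mathrm{out}\,|\,\mathrm{in},x_{r(g)})$. Gates with no incoming or no outgoing wires are allowed. We write $Y$ for the joint state of the output wires.

The circuit is **$\epsilon$-noisy** if for every gate
$$K_g=\epsilon\,\nu_g+(1-\epsilon)K'_g .\tag{1}$$
Here $K'_g$ is any conditional distribution, and $\nu_g$ is a fixed distribution under which each outgoing wire, taken singly, is uniform. Different gates use independent randomness. Wires and the input register are noiseless.

**Example 1.** A Boolean gate whose result is flipped with probability $\xi\le1/2$, and then copied perfectly onto several wires, satisfies (1) with $\epsilon=2\xi$. A Toffoli gate whose three output bits are flipped independently with probability $\xi$ satisfies (1) with $\epsilon=(2\xi)^3$.

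As in [1], the gates run one at a time in topological order. Each is a solitary process that writes its outgoing wires and reinitializes its incoming ones. A wire is *live* between those two events. The total EF is at least
$$Q=\sum_g\big[S(\mathrm{in}_g|X_{r(g)})-S(\mathrm{out}_g|X_{r(g)})\big].$$
The entropy of the whole system rises by $S(Y|X)$. So the EP is at least the **Landauer loss**
$$\Lambda=Q+S(Y|X).$$
Mismatch cost and residual EP [1] can only add to this.

Let $B_g$ be the live wires that gate $g$ does not touch, and put
$$\mu_g=I(\mathrm{in}_g;B_g,X\,|\,X_{r(g)}),\qquad \mu'_g=I(\mathrm{out}_g;B_g,X\,|\,X_{r(g)}).$$
The entropy of the live wires given $X$ telescopes, which gives $\Lambda=\sum_g(\mu_g-\mu_g')$. Conditioning on whether gate $g$ fails gives $\mu'_g\le(1-\epsilon)\mu_g$. Therefore
$$\Lambda\ge\epsilon\sum_g\mu_g .\tag{2}$$

**Example 2.** Apply a Fredkin gate to three fair coins that are independent of everything else, and let failure replace its outputs by fresh coins. Its contribution to $\Lambda$ is zero. In contrast, copying a noisy bit onto two wires and erasing them separately loses the entropy of that bit.

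The serial-reinitialized circuits of [1] consume copies of the input bits instead of reading them. This cannot lower the EF bound, since
$$S(\mathrm{in},X_r)-S(\mathrm{out})\ge S(\mathrm{in}|X_r)-S(\mathrm{out}|X_r).$$
Our lower bounds therefore also hold under that convention, up to an additive term $n\ln2+m\ln k$.

## IV. Thermodynamic costs of noisy circuits

### A. From Landauer loss to circuit size

**Theorem 1.** *For every $k\ge2$ there is a constant $c$ with the following property. Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $n\ge2$. Suppose an $\epsilon$-noisy circuit of arity $k$, with $n$ inputs and $m$ outputs, has Landauer loss $\Lambda$ on the distribution $p$. Then there is a Boolean circuit with access to fair random bits, of size at most*
$$n^{c}\left(\frac{\Lambda+m}{\epsilon\delta}\right)^{c/\epsilon},$$
*whose output $\tilde Y$ makes $(X,\tilde Y)$ within total variation distance $\delta$ of $(X,Y)$ when $X\sim p$.*

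The simulating circuit may depend on $p$. Here is an outline of the proof, which occupies Appendices A–C.

By (2), the wires are on the whole close to a product distribution. Call a gate *active* if it moves that distribution appreciably. There are only polynomially many active gates. If all other gates preserved the product distribution exactly, departures from it would shrink by a factor $1-\epsilon$ with each step away from the active gates. It would then suffice to simulate a neighborhood of logarithmic radius.

The difficulty is effect (II): the inactive gates jointly create as much correlation as the active ones. We compute this background correlation to first order, as a sum of local functions, and subtract it. We show that the corrected divergences obey the usual information inequalities, with errors whose sum over the entire circuit is small. The decay argument then applies to the corrected quantities.

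### B. Thermodynamic complexity classes

Fix $k\ge8$. For $f:\{0,1\}^n\to\{0,1\}$ define
$$\Lambda_\epsilon(f)=\sup_p\ \inf\ \Lambda .$$
The infimum is over $\epsilon$-noisy circuits of arity $k$ that compute $f$ with error at most $1/3$ under $p$. The designer may thus tailor the circuit to $p$ and use any number of gates.

**Theorem 2.** *There are constants $\epsilon_0\in(0,1/100]$ and $c'=c'(k)$ such that for $0<\epsilon\le\epsilon_0$, $n\ge2$ and $s=\mathrm{size}(f)+2$,*
$$s\le n^{c'}\left(\frac{\Lambda_\epsilon(f)+2}{\epsilon}\right)^{c'/\epsilon},\qquad \Lambda_\epsilon(f)\le c'\,s\ln s .$$
*In particular, for fixed $\epsilon\in(0,\epsilon_0]$, a language has polynomial Landauer loss if and only if it lies in $\mathsf{P/poly}$.*

The second inequality is classical fault tolerance, and the first is new. Together they show that in this model, satisfiability requires superpolynomial Landauer loss if and only if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

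### C. Dependence on the noise rate

**Theorem 3.** *Let $k\ge8$ and $0<\epsilon\le1/100$, and let $c$ be as in Theorem 1.*

*(a) Every $f$ on $n$ bits has an $\epsilon$-noisy circuit with error at most $1/3$ on every input, and with $\Lambda=O(e^{7\epsilon n})$ on every distribution.*

*(b) For $n$ large in terms of $k$, all but a fraction $e^{-2^n/100}$ of the functions $f$ have the following property. Every $\epsilon$-noisy circuit of arity $k$ that computes $f$ with error at most $1/3$ on uniform inputs has*
$$\Lambda\ge\frac{\epsilon}{12}\,2^{\epsilon n/(4c)}-1 .$$

*(c) Let $b\ge1$ be an integer with $\epsilon\le1/(200b^3)$, and put $N=(21b)^{\lceil n/b\rceil}$. Every $f$ has an $\epsilon$-noisy circuit with error at most $1/3$ on every input, which makes at most $N$ readings of input bits and has $\Lambda\le N\ln2$ on every distribution.*

Parts (a) and (b) show that the exponent $1/\epsilon$ in Theorem 1 has the right order. Part (a) reads the input register a very large number of times. Part (c) shows that a power-law saving survives if each reading is charged $\ln2$. Its exponent is $O(\epsilon^{1/3}\ln(1/\epsilon))\,n$, so the loss can still be an arbitrarily small power of $2^n$.

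**Corollary 4.** *Let the noise rate be a function $\epsilon(n)\in(0,\epsilon_0]$, and consider the languages for which $\Lambda_{\epsilon(n)}(f_n)$ is polynomially bounded. This class equals $\mathsf{P/poly}$ if and only if $\inf_n\epsilon(n)>0$. It contains all languages if and only if $\epsilon(n)=O(\ln n/n)$.*

## V. Related work

Landauer loss and solitary processes are taken from [1]. Boyd, Mandal and Crutchfield [3] studied the same dissipation under the name of modularity cost. Later work bounds the mismatch cost of a given circuit in terms of its gates [4, 5]. Condon et al. [6] study deterministic circuits. They determine the complexity of tuning the gates of a given circuit, and the EP of particular circuits for AND and for sorting. Meier and Yamasaki [7] derive energy lower bounds from query lower bounds in an oracle model. To our knowledge, no earlier result bounds the circuit size of a function by the EP of an arbitrary noisy implementation.

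Reliable computation with noisy gates goes back to von Neumann [8]. The upper bound in Theorem 2 is the construction of Dobrushin and Ortyukov [9] and Pippenger [10]. Decay of information along noisy paths was developed by Evans and Schulman [11]. Boykin and Roychowdhury [12] estimate the entropy that must be removed in a specific fault-tolerant reversible scheme.

The closest precursor of our argument is due to Aharonov, Ben-Or, Impagliazzo and Nisan [13]. They show that divergence from the uniform distribution decays in noisy reversible circuits without fresh ancillas, and deduce that such circuits of polynomial size have the power of $\mathsf{NC}^1$. Our circuits have unlimited size and may contain fresh ancillas and irreversible gates. Only their EP is bounded. The refrigerator of [14] shows that even weakly biased noise can defeat such a decay, which illustrates effect (II).

We borrow three further ideas. Truncating an expansion by the number of noisy gates traversed comes from the simulation of noisy quantum circuits [15]. Reversible majority voting appears in [13]. The routing trees of Appendix D resemble the bucket-brigade memory of [16].

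## VI. Discussion and future work

At a fixed noise rate, additional reversible hardware can reduce the EP of a computation by a large polynomial factor, but by no more than that. This conclusion depends on the form of the noise. We assume that an internal wire cannot be used without passing through a gate that may randomize it. We also assume bounded arity, including bounded out-degree. The theorems say nothing about devices that read internal memory without disturbing it, or that can only fail to a fixed idle state.

Three questions remain open. The first is the leading constant in the exponent $\Theta(\epsilon n)$. The second is the true exponent when readings of the input are charged, which lies between order $\epsilon$ and order $\epsilon^{1/3}\ln(1/\epsilon)$. The third is whether noisy quantum circuits with polynomial EP can be simulated by quantum circuits of polynomial size.

## Appendix A: Distance from a product distribution

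Attach an erasing gate, called a *sink*, to each output wire, and run the sinks last. The enlarged circuit is $\epsilon$-noisy and has loss at most $\Lambda+m\ln k$.

Number the gates in the order in which they run. Let $W_t$ be the set of live wires just after gate $t$. It is empty at the start and at the end. When a gate $g$ is understood, we write $\mathrm{in}$, $\mathrm{out}$ and $B$ without subscripts. Thus $W_{g-1}=B\cup\mathrm{in}$ and $W_g=B\cup\mathrm{out}$.

Fix $x\in\operatorname{supp}p$, and let $P$ be the joint law of all wires given $X=x$. For a wire $w$ written by gate $g$, let $\pi_w$ be the law of $w$ given only that $X_{r(g)}=x_{r(g)}$. By (1), every state has probability at least $\gamma:=\epsilon/k$ under $\pi_w$. Let $\pi$ be the product of the $\pi_w$.

For disjoint sets of wires $U,V$ define
$$D(U|V)=\mathbb E_P\ln\frac{P(U|V)}{\pi(U)},\qquad D(U)=D(U|\emptyset).$$
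This quantity is non-negative and obeys the chain rule. Also,
$$D(U|V\cup N)-D(U|V)=I_P(U;N|V)\ge0.$$
For each gate put
$$J_g=D(\mathrm{in}|B)+D(\mathrm{out}|B),\qquad h_g=\frac{K_g\pi_{\mathrm{in}}}{\pi_{\mathrm{out}}}-1 .$$
The *defect* $h_g$ is a function of the outgoing wires with $\pi$-mean zero. It depends on $x$ through at most $\kappa:=k(k+1)$ bits, namely those read by $g$ and by its parents.

**Lemma A1.** *There is a constant $c_1=c_1(k)\ge1$ such that*
$$\mathbb E_{x\sim p}\sum_g\big(J_g+\Vert h_g\Vert_\infty^2\big)\le c_1(\Lambda+m)\,\epsilon^{-2k-1}.$$

*Proof.* Let $g(w)$ be the gate that writes $w$. Then
$$\mathbb E_xD(\mathrm{in}|B)=I(\mathrm{in};B|X)+\sum_{w\in\mathrm{in}}S(w|X_{r(g(w))})-S(\mathrm{in}|X).$$
The first term is at most $\mu_g$.

The incoming wires are written by distinct gates. Order them by the time of writing. The wires that precede $w$ belong to $B_{g(w)}$, so $S(\mathrm{in}|X)\ge\sum_wS(w|B_{g(w)},X)$. The remaining terms are therefore at most $\sum_{w\in\mathrm{in}}\mu'_{g(w)}$. Summing over $g$ and using (2),
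$$\mathbb E_x\sum_gD(\mathrm{in}|B)\le(k+1)(\Lambda+m\ln k)/\epsilon .$$

Next, $D(\mathrm{out}|B)-D(\mathrm{in}|B)=D(W_g)-D(W_{g-1})$ sums to zero over $g$. Hence $\sum_gJ_g=2\sum_gD(\mathrm{in}|B)$.

Finally, $K_gP_{\mathrm{in}}=P_{\mathrm{out}}$, so Pinsker's inequality gives
$$\Vert K_g\pi_{\mathrm{in}}-\pi_{\mathrm{out}}\Vert_1\le\Vert\pi_{\mathrm{in}}-P_{\mathrm{in}}\Vert_1+\Vert P_{\mathrm{out}}-\pi_{\mathrm{out}}\Vert_1\le2\sqrt{J_g}.$$
Thus $\Vert h_g\Vert_\infty^2\le4\gamma^{-2k}J_g$. ∎

## Appendix B: The output is determined near the active gates

Throughout this appendix $x$ is fixed, $L\ge\max(2,1/\epsilon)$, and
$$\sum_g\big(J_g+\Vert h_g\Vert_\infty^2\big)\le L.\tag{B1}$$
Put
$$R=\lceil c_2\epsilon^{-1}\ln L\rceil,\qquad\tau=e^{-c_3R}.$$
The constants $c_2,c_3\ge1$ will be chosen at the end. In this appendix, constants implied by $O(\cdot)$ depend on $k$ but not on $c_2$ or $c_3$. Note that $L^{O(1)}\le e^{O(R)}$. We take $c_3$ large enough that $\tau\le\epsilon/2$.

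Let $A$, the set of *active* gates, be any set containing the sinks and every gate with $\Vert h_g\Vert_\infty>\tau$. Distances between gates are measured in the undirected wiring diagram, which has degree at most $2k$. Let $d(g)$ be the distance from $g$ to $A$.

### 1. The background field

Let $E_U$ be the operator that averages a function over the wires in $U$ under $\pi$. Let $\Vert F\Vert$ denote the $L^2(\pi)$ norm. For $g\notin A$, define a map from functions of $W_{g-1}$ to functions of $W_g$ by
$$(T_gF)(z',z_B)=\frac1{\pi(z')}\sum_z\pi(z)K_g(z'|z)F(z,z_B).$$
Here $z$ and $z'$ are states of $\mathrm{in}$ and $\mathrm{out}$. Clearly $\Vert T_gF\Vert_\infty\le2\Vert F\Vert_\infty$.

If $E_{\mathrm{in}}F=0$, then
$$E_{\mathrm{out}}T_gF=0,\qquad\Vert T_gF\Vert^2\le(1-\epsilon/2)\Vert F\Vert^2.\tag{B2}$$
The first claim is immediate. For the second, the term $\epsilon\nu_g$ in (1) contributes nothing to $T_gF$. Cauchy–Schwarz then gives
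$$(T_gF)^2\le(1+h_g)\,\frac{1-\epsilon}{\pi(z')}\sum_z\pi(z)K_g'(z'|z)F(z,z_B)^2.$$
Now average under $\pi$ and use $(1+\tau)(1-\epsilon)\le1-\epsilon/2$.

We define functions $H^0_t,\dots,H^R_t$ of $W_t$, all zero at the start. For $g\in A$ put $H^a_g=E_{\mathrm{in}}H^a_{g-1}$. For $g\notin A$ put
$$H^0_g=E_{\mathrm{in}}H^0_{g-1}+h_g,\qquad H^a_g=E_{\mathrm{in}}H^a_{g-1}+T_g(1-E_{\mathrm{in}})H^{a-1}_{g-1}\quad(1\le a\le R).$$
Thus $H^a$ collects the defects that have passed through $a$ further gates. Let
$$H_t=\sum_{a=0}^RH^a_t,\qquad G_g=(1-E_{\mathrm{in}})H_{g-1},\qquad \ell_g=T_g(1-E_{\mathrm{in}})H^R_{g-1},$$
where $\ell_g$ is defined for $g\notin A$. Then
$$E_{\mathrm{out}}H_g=E_{\mathrm{in}}H_{g-1},\qquad(1-E_{\mathrm{out}})H_g=\begin{cases}h_g+T_gG_g-\ell_g,&g\notin A,\\0,&g\in A.\end{cases}\tag{B3}$$

**Lemma B1.**

*(a) $\sum_g\Vert G_g\Vert^2\le16L/\epsilon^2$ and $\sum_{g\notin A}\Vert\ell_g\Vert^2\le e^{-\epsilon R/2}L$.*

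*(b) $H_t=\sum_CF_{C,t}$, where $C$ ranges over connected sets of at most $R+1$ inactive gates. The term $F_{C,t}$ depends only on live wires written by gates in $C$. Its sup norm is at most $4^R\Vert h_{g_0}\Vert_\infty$, where $g_0$ is the first gate of $C$.*

*Proof.* (a) Let $\varphi_a=\sum_g\Vert(1-E_{\mathrm{in}})H^a_{g-1}\Vert^2$. In each step of the recursion, the added term is orthogonal to $E_{\mathrm{in}}H^a_{g-1}$. Each $H^a_t$ has $\pi$-mean zero, so it vanishes at the end, when no wire is live.

Telescoping $\Vert H^a_t\Vert^2$ therefore shows that $\varphi_a$ equals the sum of the squared norms of the added terms. By (B1) and (B2), $\varphi_0\le L$ and $\varphi_a\le(1-\epsilon/2)\varphi_{a-1}$. Hence $\sum_g\Vert\ell_g\Vert^2\le\varphi_R\le e^{-\epsilon R/2}L$, and
$$\Big(\sum_g\Vert G_g\Vert^2\Big)^{1/2}\le\sum_a\sqrt{\varphi_a}\le4\sqrt L/\epsilon .$$

(b) Unroll the recursion. For a set $C$ of inactive gates that have run by time $t$, the term $F_{C,t}$ starts as $h_{g_0}$. Each later gate $g\le t$ acts on it by $T_g(1-E_{\mathrm{in}})$ if $g\in C$, and by $E_{\mathrm{in}}$ otherwise. The result vanishes unless every later member of $C$ has a parent in $C$. Each such member multiplies the sup norm by at most $4$. ∎

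A given gate lies in at most $(2k+1)^{2R}=e^{O(R)}$ of these sets, since each set is traced out by a walk of length at most $2R$ from that gate.

### 2. Error terms

Let $\mathcal N(g)$ be the set of gates within distance $R+1$ of $g$, and put
$$u_g=\sum_{g'\in\mathcal N(g)}\big(J_{g'}+\Vert h_{g'}\Vert_\infty^2\big).$$
By (B1), $\sum_gu_g\le e^{O(R)}$.

A wire is *local at $g$* if it is written by a gate in $\mathcal N(g)$. A function is *local at $g$* if it depends only on local wires and has sup norm at most $e^{O(R)}\min(\tau,\sqrt{u_g})$. By Lemma B1(b), $G_g$ is local at $g$, and for $g\notin A$ so are $h_g$, $T_gG_g$ and $\ell_g$. Partial averages of local functions are local. We take $c_3$ large enough that all local functions used below have sup norm at most $1/2$.

Let $\eta$ stand for any quantity of the form
$$\eta=L^{O(1)}e^{-\epsilon R/4}+e^{O(R)}\sqrt\tau .$$
We write $\alpha_g\lesssim\beta_g$ if $\alpha_g-\beta_g\le e_g$ for non-negative numbers $e_g$ with $\sum_ge_g\le\eta$. The $e_g$ must not depend on any auxiliary choice of wire sets. We write $\approx$ when both $\lesssim$ and $\gtrsim$ hold. In particular $e^{O(R)}\tau u_g\approx0$, so every local $F$ satisfies
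$$\Vert F\Vert_\infty^3\approx0,\qquad\Vert F\Vert_\infty^2\sqrt{u_g}\approx0,\qquad\Vert F\Vert_\infty u_g\approx0.$$

**Lemma B2.**

*(a) If $U,V\subseteq W_t$ are disjoint and the wires of $U$ are local at $g$, then $D(U|V)\le ku_g$.*

*(b) If $F$ is a function of $W_t$ that is local at $g$, then $|\mathbb E_PF^2-\Vert F\Vert^2|\le e^{O(R)}\tau u_g$.*

*(c) Let $U$ be $\mathrm{in}$ or $\mathrm{out}$. If $F$ is a local function of $U\cup B$ with $E_UF=0$, then*
$$|\mathbb E_PF|\le L^{O(1)}\sqrt{J_g}\,\big(\Vert F\Vert^2+e^{O(R)}\tau u_g\big)^{1/2}.$$

*Proof.* (a) The chain rule and monotonicity in $V$ give $D(U|V)\le\sum_{w\in U}D(w|W_t\setminus w)$. While $w$ is live, other gates act only on the conditioning wires. By data processing, each term is at most its value just after $w$ was written, which is at most $J_{g(w)}$. Each gate writes at most $k$ wires.

(b) By (a) and Pinsker's inequality, the law of the local live wires is within $\sqrt{2ku_g}$ of $\pi$ in $\ell^1$.

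(c) We have $\mathbb E_PF=\mathbb E_P\sum_z[P(z|B)-\pi(z)]F(z,B)$, where $z$ ranges over the states of $U$. Also $\max_zF^2\le\gamma^{-k}E_UF^2$. Pinsker and Cauchy–Schwarz give
$$|\mathbb E_PF|^2\le2J_g\gamma^{-k}\,\mathbb E_PE_UF^2.$$
Apply the argument of (b) to $E_UF^2$. ∎

### 3. Corrected divergences

For $V\subseteq W_t$ let $H_t[V]=E_{W_t\setminus V}H_t$, and define
$$\Gamma_t(V)=D(V)-\mathbb E_PH_t[V]+\tfrac12\Vert H_t[V]\Vert^2 .$$
Put $\Gamma_t(U|V)=\Gamma_t(U\cup V)-\Gamma_t(V)$ and $M_{U|V}=H_t[U\cup V]-H_t[V]$. Since $M_{U|V}$ is orthogonal to $H_t[V]$,
$$\Gamma_t(U|V)=D(U|V)-\mathbb E_PM_{U|V}+\tfrac12\Vert M_{U|V}\Vert^2.\tag{B4}$$
By (B3), $\Gamma_{g-1}(V)=\Gamma_g(V)$ for $V\subseteq B$. We therefore omit the time index when discussing a single gate. For $V\subseteq B$ write
$$\Delta_{\mathrm{in}}=\Gamma(\mathrm{in}|B)-\Gamma(\mathrm{in}|V),\qquad\Delta_{\mathrm{out}}=\Gamma(\mathrm{out}|B)-\Gamma(\mathrm{out}|V).$$

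The next lemma gives approximate versions of non-negativity, strong data processing, and monotonicity under conditioning.

**Lemma B3.** *Let $g\notin A$.*

*(a) For $U\subseteq\mathrm{in}$ and $V\subseteq W_{g-1}\setminus U$,*
$$\Gamma(U|V)\approx\mathbb E_PD\big(P(U|V)\,\big\Vert\,\pi_U(1+M_{U|V})\big)\ge0 .$$

*(b) $\Gamma(\mathrm{out}|B)\lesssim(1-\epsilon)\,\Gamma(\mathrm{in}|B)$.*

*(c) For every $V\subseteq B$, $\Delta_{\mathrm{in}}\gtrsim0$ and $\Delta_{\mathrm{in}}\gtrsim\Delta_{\mathrm{out}}$.*

*Proof.* (a) Let $F$ be any local function of $U\cup V$ with $E_UF=0$. Expanding $\ln(1+F)$ to second order and using Lemma B2(b),
$$\mathbb E_PD\big(P(U|V)\,\Vert\,\pi_U(1+F)\big)\approx D(U|V)-\mathbb E_PF+\tfrac12\Vert F\Vert^2.\tag{B5}$$
The function $M_{U|V}$ is local, because only terms $F_{C,g-1}$ that involve a wire of $U$ contribute to it. This proves (a). Equation (B5) holds equally for $U=\mathrm{out}$ and $V\subseteq B$.

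Before proving (b) and (c) we remove $\ell_g$. Let $V\subseteq B$, $N=B\setminus V$ and $G^*=h_g+T_gG_g$. By (B3), $M_{\mathrm{out}|V}=E_N(G^*-\ell_g)$. Replacing this by $E_NG^*$ changes (B4) by at most
$$|\mathbb E_PE_N\ell_g|+\Vert\ell_g\Vert\big(\Vert h_g\Vert+\Vert G_g\Vert\big)+\tfrac12\Vert\ell_g\Vert^2.$$
Bound the first term by Lemma B2(c), using $\Vert E_N\ell_g\Vert\le\Vert\ell_g\Vert$. Cauchy–Schwarz over $g$, with (B1) and Lemma B1(a), then shows that the total is at most $\eta$. Hence
$$\Gamma(\mathrm{out}|V)\approx D(\mathrm{out}|V)-\mathbb E_PE_NG^*+\tfrac12\Vert E_NG^*\Vert^2.\tag{B6}$$

(b) Fix the state of $B$. The gate maps $P(\mathrm{in}|B)$ to $P(\mathrm{out}|B)$, and it maps $\pi_{\mathrm{in}}(1+G_g)$ to $\pi_{\mathrm{out}}(1+G^*)$. By (1) and joint convexity, it contracts their KL divergence by the factor $1-\epsilon$. Average over $B$, and apply (B5) and (B6).

(c) Put $M=(1-E_N)G_g$. From (B4) and (B6),
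$$\Delta_{\mathrm{in}}=I_P(\mathrm{in};N|V)-\mathbb E_PM+\tfrac12\Vert M\Vert^2,\tag{B7}$$
$$\Delta_{\mathrm{out}}\approx I_P(\mathrm{out};N|V)-\mathbb E_PT_gM+\tfrac12\Vert T_gM\Vert^2.\tag{B8}$$

Let $\rho$ be the law under which $W_{g-1}\sim\pi$ and $\mathrm{out}$ is then drawn from $K_g$. Let $Z$ be either $\emptyset$ or $\mathrm{out}$. We claim that every local function $F$ of $(\mathrm{in},Z,B)$ with $E_NF=0$ and $\mathbb E_\rho[F|Z,B]=0$ satisfies
$$I_P(\mathrm{in};N|V,Z)\gtrsim\mathbb E_PF-\tfrac12\mathbb E_\rho F^2.\tag{B9}$$

To prove this, let $\hat P=P(V,Z)\,P(\mathrm{in}|V,Z)\,P(N|V,Z)$. The left side of (B9) is $D(P\Vert\hat P)$. By Donsker–Varadhan it is at least
$$\mathbb E_PF-\mathbb E_{\hat P}F-\tfrac12\mathbb E_{\hat P}F^2-\Vert F\Vert_\infty^3 .$$
Let $N_0$ and $V_0$ be the local wires in $N$ and $V$, and put
$$\alpha=\Vert P(\mathrm{in}|V,Z)-\rho(\mathrm{in}|Z)\Vert_1,\qquad\beta=\Vert P(N_0|V,Z)-\pi_{N_0}\Vert_1.$$
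Since $P$ and $\rho$ use the same gate $K_g$, the chain rule and Pinsker give $\mathbb E_P\alpha^2\le2D(\mathrm{in}|V)\le2J_g$. Lemma B2(a) gives $\mathbb E_P\beta^2\le2ku_g$.

By the two centering conditions on $F$, we may subtract $\rho(\mathrm{in}|Z)$ and $\pi_{N_0}$ from the two conditional laws when computing $\mathbb E_{\hat P}F$. So
$$|\mathbb E_{\hat P}F|\le\Vert F\Vert_\infty\,\mathbb E_P[\alpha\beta]\approx0.$$
Similarly,
$$|\mathbb E_{\hat P}F^2-\mathbb E_\rho F^2|\le\Vert F\Vert_\infty^2\Big(\mathbb E_P\alpha+\mathbb E_P\beta+\Vert P(V_0,Z)-\rho(V_0,Z)\Vert_1\Big)\approx0,$$
because the last norm is at most $\sqrt{2ku_g}+\Vert h_g\Vert_\infty=O(\sqrt{u_g})$. This proves (B9).

Taking $Z=\emptyset$ and $F=M$ in (B9) gives $\Delta_{\mathrm{in}}\gtrsim0$.

Now take $Z=\mathrm{out}$ and $F=M-\bar M$, where
$$\bar M=\mathbb E_\rho[M|\mathrm{out},B]=\frac{T_gM}{1+h_g}.$$
We have $\mathbb E_\rho F^2=\Vert M\Vert^2-\mathbb E_\rho\bar M^2\approx\Vert M\Vert^2-\Vert T_gM\Vert^2$. The function $T_gM-\bar M=h_g\bar M$ has $\pi$-mean zero, depends only on local wires of $W_g$, and has sup norm at most $e^{O(R)}\tau\sqrt{u_g}$. So its $P$-mean is $\approx0$ by Lemma B2(a). Finally,
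$$I_P(\mathrm{in};N|V)-I_P(\mathrm{out};N|V)=I_P(\mathrm{in};N|V,\mathrm{out}),$$
since $\mathrm{out}$ depends on $B$ only through $\mathrm{in}$. Subtracting (B8) from (B7) and applying (B9) gives $\Delta_{\mathrm{in}}\gtrsim\Delta_{\mathrm{out}}$. ∎

### 4. The sampler

For $j\ge R+2$, call a gate *inner* if $d(g)<j$ and *outer* otherwise. Let $V_t$ be the live wires written by inner gates. Let $U_g$ be the incoming wires of $g$ written by outer gates.

The *sampler* keeps values only for $V_t$. At an inner gate, it draws $U_g$ from
$$\pi_{U_g}\big(1+M_{U_g|V_{g-1}}\big)\tag{B10}$$
and then applies $K_g$. At an outer gate, it discards whichever incoming wires it holds. Just before the sinks run, it holds all the output wires. Let $q$ be their law.

**Proposition B4.** *For suitable $c_2$ and $c_3$ depending only on $k$, the sampler with $j=2R+2$ satisfies $D(P_Y\Vert q)\le L^{-2}$.*

*Proof.* Define
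$$\mathcal E_j=\sum_{d(g)<j}\mathbb E_PD\big(P(U_g|V_{g-1})\,\big\Vert\,\pi_{U_g}(1+M_{U_g|V_{g-1}})\big)\ge0.$$
By the chain rule, each draw adds the corresponding term to the divergence between the true and sampled laws. Applying gates and discarding wires cannot increase that divergence. So $D(P_Y\Vert q)\le\mathcal E_j$.

Put $a_g=\Gamma(\mathrm{in}|B)$, $a'_g=\Gamma(\mathrm{out}|B)$ and $s_j=\sum_{d(g)\ge j}a_g$. Consider
$$\Psi_t=\Gamma_t(W_t)-\Gamma_t(V_t),$$
which vanishes at the start and at the end. We bound its change at gate $g$, writing $V=V_{g-1}\cap B$.

*Case $d(g)>j$.* All parents of $g$ are outer, so the change is $a'_g-a_g$.

*Case $d(g)=j$.* The change is
$$a'_g-a_g+\Gamma(\mathrm{in}|V)-\Gamma(U_g|V_{g-1})=a'_g-\Delta_{\mathrm{in}}-\Gamma(U_g|V_{g-1}).$$
By Lemma B3(a) and (c), this is $\lesssim a'_g$.

*Case $d(g)<j$.* The change is
$$\Delta_{\mathrm{out}}-\Delta_{\mathrm{in}}-\Gamma(U_g|V_{g-1}).$$
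If $g\notin A$, Lemma B3(c) gives $\Delta_{\mathrm{out}}-\Delta_{\mathrm{in}}\lesssim0$. If $g\in A$, every gate in $\mathcal N(g)$ is inner, because $j\ge R+2$. Then $U_g=\emptyset$, and $G_g$ does not depend on $N=B\setminus V$. By (B3) and data processing,
$$\Delta_{\mathrm{out}}-\Delta_{\mathrm{in}}=I_P(\mathrm{out};N|V)-I_P(\mathrm{in};N|V)\le0.$$

Sum these changes over all gates, and use Lemma B3(a) and (b). For every $j\ge R+2$ we obtain
$$s_{j+1}+\mathcal E_j\le(1-\epsilon)s_j+\eta.\tag{B11}$$

Lemma B3(a) also gives $s_j\ge-\eta$. Since $a_g\le J_g+|\mathbb E_PG_g|+\frac12\Vert G_g\Vert^2$, Lemmas B1(a) and B2(c) give $s_{R+2}\le L^{O(1)}+\eta$. Iterating (B11) $R$ times, and then using it once more with $j=2R+2$, yields
$$\mathcal E_{2R+2}\le e^{-\epsilon R}L^{O(1)}+O(\eta/\epsilon)\le L^{O(1)}e^{-\epsilon R/4}+e^{O(R)}\sqrt\tau.$$
Choose $c_2$ so that the first term is at most $L^{-2}/2$. Then choose $c_3$ so that the second is too. ∎

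## Appendix C: Proof of Theorem 1

Set $L=4c_1(\Lambda+m)\delta^{-1}\epsilon^{-2k-1}$, and take $R$ and $\tau$ as in Proposition B4. By Lemma A1 and Markov's inequality, (B1) fails with probability at most $\delta/4$.

We need a single active set that works for most inputs. A *pattern* is an assignment of values to at most $\kappa$ input bits. There are at most $(2n+1)^\kappa$ patterns. Call a pattern *rare* if its probability is less than $\theta=\delta/(4(2n+1)^\kappa)$. Call $x\in\operatorname{supp}p$ *good* if it satisfies (B1) and contains no rare pattern. Then $X$ is good with probability at least $1-\delta/2$.

Let $A$ consist of the sinks and all gates with $\Vert h_g\Vert_\infty>\tau$ for some good $x$. Since $h_g$ is determined by one pattern, each gate of the latter kind has $\mathbb E_x\Vert h_g\Vert_\infty^2\ge\theta\tau^2$. Lemma A1 gives
$$|A|\le m+L(2n+1)^\kappa\tau^{-2}.$$
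The number of inner gates is thus at most $|A|(2k+1)^{2R+2}=n^{O(1)}e^{O(R)}$.

For every good $x$, Proposition B4 and Pinsker's inequality show that the sampler has total variation error at most $1/L\le\delta/4$.

It remains to implement the sampler as a Boolean circuit. Outer gates require no computation. At an inner gate, $K_g$ and $\pi_{U_g}$ depend on $O(1)$ wires and input bits. The function $M_{U_g|V_{g-1}}$ in (B10) is a sum of $e^{O(R)}$ terms, one for each connected set $C$ that contains a parent of $g$.

Each of these terms depends on at most $k(R+1)$ wires and $\kappa(R+1)$ input bits. Their positions do not depend on $x$, because $A$ does not. So each term can be stored in a lookup table with $e^{O(R)}$ entries. Entries that arise for good inputs lie in $[-1,1]$, and we set all others to zero.

Store the tables and perform the random draws with $O(R+\ln n)$ bits of precision. This makes the total rounding error at most $\delta/4$. The overall error is then at most $\delta$, and the size is
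$$n^{O(1)}e^{O(R)}=n^{O(1)}L^{O(1/\epsilon)}.$$
Since $L\le((\Lambda+m)/\epsilon\delta)^{O(1)}$, the theorem follows. ∎

## Appendix D: Proofs of Theorems 2 and 3 and Corollary 4

In all constructions below, a failing gate outputs independent uniform bits. Each gate handles at most three bits, so the arity is at most $8$.

### Proof of Theorem 2

*First inequality.* For each $p$, take a circuit with loss at most $\Lambda_\epsilon(f)+1$ and apply Theorem 1 with $\delta=1/12$. Fixing the random bits gives a deterministic circuit with error at most $5/12$ under $p$, whose size bound does not depend on $p$.

By the minimax theorem, some distribution over circuits of that size has error at most $5/12$ on every input. By Hoeffding's inequality and a union bound, the majority of $O(n)$ samples is correct on all inputs with positive probability.

*Second inequality.* We recall the construction of [8–10], checking that it tolerates noisy copying. We may assume that the circuit for $f$ has fan-in and fan-out at most two. Represent each of its bits by a cable of $b$ wires, where $b$ is a power of two. A cable is *sound* if at most $b/100$ of its wires are wrong.

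There is a constant $d$ such that, for every $b$, some $d$-regular bipartite multigraph on $b+b$ vertices has second singular value at most $d/5$ [17]. By the expander mixing lemma, taking majorities over its neighborhoods reduces $b/50$ wrong wires to at most $b/200$.

Replace each logical gate by a module that applies it position by position, takes these majorities, and copies the result into two cables. The module can be built from $O(b)$ gates with at most two incoming and two outgoing bits, each of which influences $O(1)$ output wires. Sound inputs therefore give sound outputs, unless $\Omega(b)$ of its gates fail. For small $\epsilon$ this has probability at most $(C\epsilon)^{\lambda b}$, for absolute constants $C,\lambda>0$. The same bound holds for cables made by reading an input bit $b$ times.

Take $b=\Theta(\ln s)$. At the output, repeatedly discard half of the cable and take majorities again, until one wire remains. The total error is at most
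$$O(s)(C\epsilon)^{\lambda b}+\sum_{i\ge0}(C\epsilon)^{\lambda2^i},$$
which is below $1/3$ for $\epsilon\le\epsilon_0$. There are $O(s\ln s)$ gates, and each contributes at most $2\ln2$ to $Q$. ∎

### Proof of Theorem 3

We use four kinds of gate:

- A *source* has no incoming wire and writes one bit, possibly after reading an input bit.
- A *coin* writes a uniform bit.
- An *eraser* consumes one bit.
- A *mixer* applies a permutation to the states of at most three bits. The permutation may depend on input bits that it reads.

A noisy mixer is doubly stochastic, so it contributes at most $0$ to $Q$. A source contributes at most $0$, a coin contributes $-\ln2$, and an eraser at most $\ln2$. In a circuit with $N$ sources and one output bit, erasers outnumber coins by $N-1$. Hence, on every input distribution,
$$\Lambda\le N\ln2.\tag{D1}$$

The majority of three bits is the first output of the permutation that exchanges $011$ and $100$. So it can be computed by a mixer and two erasers.

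*(a)* Take a complete binary tree of depth $n$. A source writes a probe bit $0$ at the root.

At each node of depth $i<n$, a mixer takes the arriving bit and a coin. It reads $x_{i+1}$, sends the arriving bit to the child selected by $x_{i+1}$, and sends the coin to the other child. At leaf $a$, a mixer adds $f(a)$ modulo $2$. On the way back up, a mixer at each node of depth $i$ reads $x_{i+1}$ and passes on the bit from the selected child. The other bit is erased.

The probe meets $2n+2$ gates, and a failure of any of them makes the output uniform. So the output has bias $\beta_0=(1-\epsilon)^{2n+2}$ toward $f(x)$, where bias is the probability of being right minus that of being wrong.

Combine independent copies of this tree in a ternary tree of majorities. Each level maps the bias $\beta$ to $(1-\epsilon)(3\beta-\beta^3)/2$. This map is increasing, and for $\beta\le1/5$ it multiplies $\beta$ by more than $3^{1/3}$. From bias $1/5$, two further levels give bias above $1/3$. So $N=O(\beta_0^{-3})=O(e^{7\epsilon n})$ copies suffice, and (D1) applies.

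*(b)* There are $2^{O(n2^{n/2})}$ Boolean circuits of size at most $2^{n/2}$. By Hoeffding's inequality, each agrees on at least $7/12$ of the inputs with at most a fraction $e^{-2^n/72}$ of all functions. For large $n$, all but a fraction $e^{-2^n/100}$ of the functions therefore have no such approximation.

For those functions, Theorem 1 with $\delta=1/12$ gives
$$n^c\big(12(\Lambda+1)/\epsilon\big)^{c/\epsilon}>2^{n/2}.$$
Since $n^c\le2^{n/4}$ for large $n$, the bound follows.

*(c)* Here only sources read the input. We first build two devices from Fredkin gates, coins and erasers.

A *router* takes $b$ control bits and one payload bit, and sends them down a binary tree of depth $b$. At each node, the first remaining control bit steers every other remaining bit to one child, using one Fredkin gate and one coin per bit. The payload ends at the leaf named by the controls.

A *selector* takes $b$ control bits and one data bit at each leaf. It sends the controls down in the same way, leaving each used control at its node. Going back up, each node uses that control in a Fredkin gate to pass on the bit from the selected child.

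In either device, at most $b^2$ Fredkin gates lie on the selected path, and failures elsewhere do not affect the result.

Put $\alpha=1/(100b^2)$, so that $\epsilon\le\alpha/(2b)$. We prove the following by induction on $i$. For each function $f$ of $ib$ variables, there is a network of mixers, coins and erasers with $N_i\le(21b)^i$ entry wires. Each entry wire is labeled by a variable or by the constant $0$, and the labels do not depend on $f$. If the entry wires are independent and each differs from its label with probability at most $\alpha$, then the output differs from $f$ with probability at most $2\alpha$.

For $i=0$, use one wire labeled $0$ and add the constant $f$ to it.

For the inductive step, write the function as $f(a,y)$ with $a\in\{0,1\}^b$. Place the network for $f(a,\cdot)$ at leaf $a$. For each of the $N_i$ entry positions, use three routers controlled by $a$, each with its own $b+1$ entry wires. At every leaf, feed the majority of the three arriving bits into that position. Collect the outputs of the leaves with a selector, which has $b$ more entry wires. Finally, take the majority of three independent copies of this whole construction.

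Let $\beta=(b+2)\alpha+b^2\epsilon\le4b\alpha$. Each router errs with probability at most $\beta$. So at the correct leaf, the entry wires are independent and err with probability at most
$$3\beta^2+\epsilon\le48b^2\alpha^2+\alpha/2\le\alpha .$$
By induction, that leaf errs with probability at most $2\alpha$. The selector then errs with probability at most $\beta$, and the final majority with probability at most $\alpha$. The number of entry wires is
$$N_{i+1}=3\big(3(b+1)N_i+b\big)\le21bN_i.$$

Take $i=\lceil n/b\rceil$, padding with constant variables. Supply each entry wire from its own source, which errs with probability $\epsilon/2\le\alpha$. Then apply (D1). ∎

### Proof of Corollary 4

By Theorem 2, the class always contains $\mathsf{P/poly}$, and equals it if $\inf_n\epsilon(n)>0$.

Otherwise, put $l(n)=\min(n,\lfloor\ln n/\epsilon(n)\rfloor)$, so that $l(n)/\ln n$ is unbounded. Let $f_n$ be a function of the first $l(n)$ bits with maximal circuit size. This size is at least $2^{l(n)/2}$ for large $l(n)$, so the language is not in $\mathsf{P/poly}$. Yet its loss is $O(n^7)$ by Theorem 3(a).

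If $\epsilon(n)=O(\ln n/n)$, Theorem 3(a) gives polynomial loss for every language. If instead $\epsilon(n)n/\ln n$ is unbounded, Theorem 3(b) gives a language whose loss is superpolynomial along a subsequence. ∎
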